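# How irregular can performance sets be without uniform absorption? A universal example and a dichotomy for absorbing Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider absorbing Markov decision processes with countably many states, finitely many actions and a fixed initial state. If the absorption is uniform, the set of performance vectors of a bounded vector cost is compact. We determine what remains of this property without uniformity. First, for a single two-action model, obtained from an example of Piunovskiy and Zhang by recording the history in the state, the performance sets are exactly the nonempty bounded convex analytic sets, in every dimension. Second, we prove a dichotomy for all models in which the state determines the history. If the failure of uniform absorption is persistent in some submodel, then some planar performance set is not Borel, and the bounded costs admitting an optimal strategy form a complete analytic set. Otherwise all these sets are Borel, although no bound on the Borel class of performance sets holds across such models.

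**Keywords:** Markov decision processes. Absorbing model. Uniform absorption. Performance set. Analytic set.

**AMS 2020 subject classification:** 90C40, 03E15, 52A20

## 1 Introduction

This paper concerns Markov decision processes (MDPs) with a countable state space, a finite action space, a fixed initial state and a costless absorbing state $0$. The model is called absorbing if the hitting time of $0$ is integrable under each strategy, and uniformly absorbing if it is uniformly integrable over all strategies. Given $d$ bounded cost functions, the vectors of expected total costs of all strategies form the performance set in $\mathbb R^d$. This set is a linear image of the space of occupation measures, and every constrained problem with these criteria is an optimization problem over it.

Feinberg and Rothblum [6] developed a theory of occupation measures for absorbing models. Piunovskiy and Zhang [11] showed by an example that a compactness assertion used there can fail. They also proved that, in semi-continuous absorbing models, the projection from strategic measures to occupation measures is continuous exactly when the absorption is uniform. Dufour and Prieto-Rumeau [3] proved, for setwise continuous kernels and compact action sets, that uniform absorption is equivalent to weak-strong compactness of the occupation measures; see also [13]. Under uniform absorption, performance sets are compact [5], and their geometry is studied in [4]. Performance sets of finite MDPs with general payoffs are studied in [9].

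One may hope that some weaker regularity survives without uniformity. For instance, performance sets might be $\sigma$-compact, or at least Borel. For elementary reasons they are bounded, convex and analytic. Our first result is that nothing more can be said. After the history is recorded in the state, the example of [11] has *every* nonempty bounded convex analytic subset of $\mathbb R^d$ as a performance set (Theorem 1).

Our second result identifies the models in which non-Borel sets appear, when costs may depend on the history. Failure of uniform absorption is not sufficient. What matters is whether there is a submodel in which this failure is *persistent*, in the sense that no admissible action removes it with certainty. If there is one, then two criteria produce a non-Borel performance set, and the existence of an optimal strategy is a complete analytic property of the cost. If there is none, all these sets are Borel (Theorem 2), but performance sets of arbitrarily high Borel class occur (Proposition 3). In particular, a communicating absorbing model is uniformly absorbing if and only if all its performance sets for bounded history-dependent costs are Borel (Corollary 1).

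Non-Borel sets are familiar in dynamic programming on uncountable spaces [1], whereas here all the data are countable. We know of two related hardness results. Majumdar and Sathiyanarayana [10] proved that finiteness of the expected running time under every nonrandomized scheduler is a $\Pi^1_1$-complete property of probabilistic programs. Like them, we simulate a choice among countably many options by a loop that is killed with probability $1/2$ at each turn. In our setting, however, the model is fixed and the expected running times are bounded. Kaufman [7] showed that a separable nonreflexive Banach space can be renormed so that its norm-attaining functionals form a non-Borel set. In Theorem 2 the convex set of occupation measures is given, and the task is to decide which alternative holds for it.

Sections 2 and 3 contain the definitions and some known facts. The results are stated in Section 4, illustrated in Section 5 and proved in Section 6. Section 7 concludes.

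## 2 Model description

Let $\mathbb N=\{1,2,\dots\}$. For a finite sequence $\sigma$ in $\mathbb N$, $|\sigma|$ is its length and $\sigma j$ is its extension by $j$. For $\beta\in\mathbb N^\infty$, $\beta|k$ is its prefix of length $k$. Norms in $\mathbb R^d$ are Euclidean, and $\inf\emptyset=\infty$.

A model $\{\mathbf X,\mathbf A,p\}$ consists of a countable state space $\mathbf X\ni0$, a finite action space $\mathbf A$ and transition probabilities $p(y|x,a)$ with $p(0|0,a)=1$. An initial state $x_0\neq0$ is fixed, and every nonzero state is assumed to be reachable from it. We write $Pf(x,a)=\sum_yp(y|x,a)f(y)$.

A strategy $\pi$ may be randomized and history-dependent. Together with a starting state $x$, it determines the law $\mathsf P^\pi_x$ of the process $X_0,A_1,X_1,\dots$. The deterministic stationary strategies form the compact space $\Phi=\mathbf A^{\mathbf X}$. Put
$$T=\inf\{n\ge0:X_n=0\},\qquad m^\pi(x)=\mathsf E^\pi_x[T],\qquad w(x)=\sup_\pi m^\pi(x).$$

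**Definition 1.** The model is *absorbing* if $m^\pi(x_0)<\infty$ for all $\pi$. It is *uniformly absorbing for $x$* if $\sup_\pi\mathsf E^\pi_x[(T-n)^+]\to0$ as $n\to\infty$. When $x$ is not mentioned, $x=x_0$ is meant.

A *cost* is a bounded function $c:\mathbf X\times\mathbf A\to\mathbb R^d$ with $c(0,\cdot)=0$. Its *performance set* is
$$\mathcal V(c)=\{v^\pi(x_0):\pi\text{ is a strategy}\},\qquad v^\pi(x)=\mathsf E^\pi_x\Big[\sum_{n\ge0}c(X_n,A_{n+1})\Big].$$
Let $\mathcal C$ be the compact space of $[-1,1]$-valued costs with the product topology. Let $\mathcal C_{\rm opt}\subseteq\mathcal C$ consist of the costs for which $\inf_\pi v^\pi(x_0)$ is attained.

**Definition 2.** A *history* is a sequence $(x_0,a_1,x_1,\dots,a_n,x_n)$, $n\ge 0$, with $x_n\ne0$ and all $p(x_i|x_{i-1},a_i)>0$. The model is *tree-like* if each nonzero state is the last state of exactly one history.

Every model has a tree-like version, its *history model*. The nonzero states of this version are the histories, and the transition probabilities are inherited from $p$. Up to time $T$, the two models have the same strategies and the same laws of trajectories. A cost for the history model is a bounded history-dependent one-step cost for the original model.

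In a tree-like model, $\rho(y)$ denotes the product of the transition probabilities along the history ending at $y\ne0$. If $y\ne0$ is reachable from $x$ in zero or more steps, then $x$ is an *ancestor* of $y$, and $y$ is a *descendant* of $x$. An *antichain* is a set of nonzero states none of which is a descendant of another. Since the state determines the past, every nonrandomized strategy agrees up to time $T$ with an element of $\Phi$.

**Definition 3.** A *submodel* $B$ is obtained by allowing only the actions from a nonempty set $B(x)\subseteq\mathbf A$ at each state $x$. Let $N_B$ be the set of states for which the submodel is not uniformly absorbing. The submodel is *persistent* if $N_B\neq\emptyset$ and
$$p(N_B|x,a)>0\qquad\text{for all }x\in N_B,\ a\in B(x).$$

## 3 Some relevant facts

### 3.1 Facts about absorbing models

All models below are absorbing. Then $w(x_0)<\infty$, see [3, Section 2], and hence $w$ is finite everywhere. For each strategy $\pi$ and stopping time $\tau\le T$,
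$$\mathsf E^\pi_x[\tau+w(X_\tau)]\le w(x).\tag{1}$$
This inequality justifies our uses of dominated convergence.

**Proposition 1.** *Every performance set is nonempty, bounded, convex and analytic. In a tree-like model, $\mathcal V(c)$ is the convex hull of $\{v^\varphi(x_0):\varphi\in\Phi\}$.*

*Proof.* The argument is standard; compare [9]. Boundedness follows from $w(x_0)<\infty$, and convexity is [5, Lemma 4.1]. For the rest we may pass to the history model. There, any strategy can be implemented by drawing the actions at all states independently in advance. So $v^\pi(x_0)$ is the mean of $v^\varphi(x_0)$ for a random $\varphi\in\Phi$. The mean of a bounded random vector with values in a convex subset of $\mathbb R^d$ lies in that subset, which gives the second assertion.

Finally, $\varphi\mapsto v^\varphi(x_0)$ is a pointwise limit of continuous functions. By Carathéodory's theorem, $\mathcal V(c)$ is a Borel image of the product of $\Phi^{d+1}$ and a simplex. $\Box$

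The same sampling shows that, in a tree-like model or its submodel, the supremum in Definition 1 may be taken over deterministic stationary strategies.

**Proposition 2** ([5, Corollary 5.2]). *In a uniformly absorbing model, every performance set is compact.*

### 3.2 Facts about analytic and convex sets

We use the following facts from [8]. A nonempty analytic set is a continuous image of $\mathbb N^\infty$. An analytic subset of $\{0,1\}^\infty$ is the projection of a closed subset of $\{0,1\}^\infty\times\mathbb N^\infty$. An analytic set is called *complete* if every analytic subset of $\{0,1\}^\infty$ is its preimage under a continuous map. Complete analytic sets are not Borel.

The Arsenin–Kunugui theorem [8, Theorem 18.18] concerns a standard Borel space $Y$, a Polish space $Z$ and a Borel set $W\subseteq Y\times Z$ whose sections over points of $Y$ are $\sigma$-compact. It states that the projection of $W$ to $Y$ is Borel, and that $W$ contains the graph of a Borel map defined on this projection.

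Finally, let $K\subseteq\mathbb R^d$ be nonempty and convex. By [12, Theorems 11.1 and 11.3], a point $z$ is outside the relative interior of $K$ if and only if some unit vector $\alpha$ satisfies
$$\alpha\cdot z\le\inf_{z'\in K}\alpha\cdot z'\qquad\text{and}\qquad\alpha\cdot z<\sup_{z'\in K}\alpha\cdot z'.\tag{2}$$

## 4 Main results

The first theorem says that the first assertion of Proposition 1 cannot be improved.

**Theorem 1.** *There is a tree-like model with two actions and $w(x_0)=4$ that has the following property. For every $d\ge1$ and every nonempty bounded convex analytic set $K\subseteq\mathbb R^d$, there is a cost $c$ with $\sup|c|\le3\sup_{z\in K}|z|$ such that*
$$\mathcal V(c)=\{v^\varphi(x_0):\varphi\in\Phi\}=K.$$

The proof is in Subsection 6.1. For instance, $K$ can be the open unit disc together with an arbitrary analytic subset of its boundary.

**Theorem 2.** *Consider a tree-like absorbing model.*

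*(a) If it has no persistent submodel, then $\mathcal V(c)$ is Borel for every $d$ and every $\mathbb R^d$-valued cost $c$, and $\mathcal C_{\rm opt}$ is Borel.*

*(b) If it has a persistent submodel, then there is a continuous injection $\xi:\{0,1\}^\infty\to[0,1]$ with the following property. For every analytic $D\subseteq\{0,1\}^\infty$, there is an $\mathbb R^2$-valued cost $c$ such that*
$$\{t\in[0,1]:(t,t^2)\in\mathcal V(c)\}=\xi(D).$$
*In particular, some planar performance set is not Borel. Moreover, $\mathcal C_{\rm opt}$ is complete analytic.*

The proof occupies Subsections 6.2–6.4. In case (b), no Borel condition on the cost is both necessary and sufficient for solvability. Nor can the occupation measures be covered by countably many compact subsets in any topology on them that makes the integrals of all bounded costs continuous.

**Corollary 1.** *Consider an absorbing model in which every nonzero state is reachable from every other nonzero state. The following are equivalent.*

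*(a) The model is uniformly absorbing.*

*(b) All performance sets of its history model are compact.*

*(c) All planar performance sets of its history model are Borel.*

*(d) The set $\mathcal C_{\rm opt}$ of its history model is Borel.*

The conclusion about performance sets in Theorem 2(a) cannot be strengthened to any fixed Borel class.

**Proposition 3.** *For every Borel subset $D$ of the unit circle, there are a tree-like absorbing two-action model without persistent submodels and a cost $c$ such that $\mathcal V(c)$ meets the unit circle exactly in $D$.*

These two statements are proved in Subsection 6.5.

## 5 Examples

**Example 1** (Piunovskiy and Zhang [11, Section 5]). Let $\mathbf X=\{0,1,2,\dots\}$, $\mathbf A=\{\mathtt1,\mathtt2\}$ and $x_0=1$. For $x\ge1$, let
$$p(x|x,\mathtt1)=1-2^{-x},\qquad p(x+1|x,\mathtt2)=\tfrac12,$$
with the remaining probability going to $0$. It is shown in [11] that $w(1)=4$ and that the model is not uniformly absorbing.

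The model in Theorem 1 is the history model of Example 1. Starting from $x\ge1$, use action $\mathtt2$ for $n$ steps and action $\mathtt1$ afterwards. This gives $\mathsf E_x[(T-n)^+]=2^x$, so uniform absorption fails for every nonzero state. Since no action leads to $0$ with certainty, the whole history model is persistent.

**Example 2.** Modify Example 1 by making action $\mathtt1$ irrevocable, in the spirit of [5, Example 3.13]. Action $\mathtt1$ at $x$ now leads with probability $1-2^{-x}$ to a new state $x'$. At $x'$, both actions keep the process there with probability $1-2^{-x}$. The remaining probabilities go to $0$.

Deterministic stationary strategies produce the same laws of $T$ as in Example 1, and the model is again absorbing but not uniformly absorbing. However, its history model has no persistent submodel $B$. Indeed, histories ending at a primed state are not in $N_B$. Persistence would therefore force $B=\{\mathtt2\}$ on $N_B$, with the next nonzero state again in $N_B$. From a state in $N_B$ there would then be no choice at all, so the submodel would be uniformly absorbing for that state, a contradiction.

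Thus the history models of the two examples lie on opposite sides of the dichotomy.

## 6 Proof of the statements

### 6.1 Proof of Theorem 1

The nonzero states of the history model of Example 1 can be identified with the finite words $x$ in the letters $\mathtt1,\mathtt2$. Let $i(x)$ be one plus the number of letters $\mathtt2$ in $x$, and put $R(x)=2^{i(x)}\rho(x)$. Then $R=2$ at the empty word, and
$$R(x\mathtt2)=R(x),\qquad R(x\mathtt1)=(1-2^{-i(x)})R(x)=R(x)-\rho(x).$$
Let $k(x)$ be the least $k$ with $R(x\mathtt1^k)\le R(x)/2$. One letter decreases $R$ by a factor of at most $2$, so
$$R(x\mathtt1^{k(x)})\ge R(x)/4,\qquad\sum_{n<k(x)}\rho(x\mathtt1^n)\ge R(x)/2.\tag{3}$$

Let $x_\emptyset$ be the empty word. Given $x_\sigma$ and $j\in\mathbb N$, put $y=x_\sigma\mathtt2^{j-1}$ and define
$$x_{\sigma j}=y\mathtt1^{k(y)},\qquad\Gamma_{\sigma j}=\{(y\mathtt1^n,\mathtt1):0\le n<k(y)\},\qquad\ell_{\sigma j}=\sum_{n<k(y)}\rho(y\mathtt1^n).$$
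A word can be parsed from the left into such pieces in only one way, so the blocks $\Gamma_{\sigma j}$ are pairwise disjoint. By (3), $R(x_\sigma)\ge2\cdot4^{-|\sigma|}$ and $\ell_{\sigma j}\ge4^{-|\sigma|}$.

Write $K=g(\mathbb N^\infty)$ with $g$ continuous, and fix a complete compatible metric on $\mathbb N^\infty$ bounded by $1$. By continuity and separability, we can recursively choose nonempty closed sets $F_\sigma$ with $F_\emptyset=\mathbb N^\infty$ and
$$F_\sigma=\bigcup_jF_{\sigma j},\qquad\operatorname{diam}F_\sigma\le2^{-|\sigma|},\qquad\operatorname{diam}g(F_\sigma)\le4^{-|\sigma|}\operatorname{diam}K.$$
Pick $z_\sigma\in g(F_\sigma)$. For each $\beta\in\mathbb N^\infty$, the sets $F_{\beta|k}$ shrink to a point, and every point arises in this way. Hence
$$K=\{\lim_kz_{\beta|k}:\beta\in\mathbb N^\infty\}.\tag{4}$$

Put $c=(z_{\sigma j}-z_\sigma)/\ell_{\sigma j}$ on $\Gamma_{\sigma j}$ and $c=0$ elsewhere. Then $|c|\le\operatorname{diam}K$. Finally, add $z_\emptyset$ to the cost of both actions at the initial state. The stated bound on $c$ follows.

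A strategy $\varphi\in\Phi$ amounts to an infinite word, and there are three possibilities.

- The word has the prefixes $x_{\beta|k}$ for some $\beta$ and all $k$. Its performance is $\lim_kz_{\beta|k}$.
- The word is $x_\sigma\mathtt{222}\dots$. Its performance is $z_\sigma$.
- The word leaves some block $\Gamma_{\sigma j}$ after starting it but before completing it. It then meets no further block, so its performance lies on the segment $[z_\sigma,z_{\sigma j}]$.

All these points belong to $K$, and by (4) the first case yields all of $K$. Since $K$ is convex, Proposition 1 gives $\mathcal V(c)=K$. $\Box$

### 6.2 A characterization of persistence

In Subsections 6.2–6.4, the model is tree-like and absorbing.

Let $S$ be a set of nonzero states that contains all ancestors of its elements. Say that $\psi\in\Phi$ *lingers from $x$* if $\mathsf P^\psi_x(X_n\in S)>0$ for all $n\ge0$. For $\varphi\in\Phi$, define
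$$u^\varphi(x)=\sup\{m^\psi(x):\psi\text{ lingers from }x,\ \psi(x)\ne\varphi(x)\},$$
$$s^\varphi(x)=\sup_\kappa\mathsf E^\varphi_x[u^\varphi(X_\kappa)],\qquad e^\varphi(x)=\lim_n\mathsf E^\varphi_x[s^\varphi(X_n)].$$
Here $\sup\emptyset=0$, and $\kappa$ runs over finite stopping times. Informally, $e^\varphi$ is the lifetime available from arbitrarily late deviations from $\varphi$ that keep a chance of staying in $S$.

By (1), all three functions are at most $w$. By the Markov property,
$$\mathsf E^\varphi_x[s^\varphi(X_n)]=\sup_{\kappa\ge n}\mathsf E^\varphi_x[u^\varphi(X_\kappa)],\tag{5}$$
so the limit defining $e^\varphi$ is monotone. Dominated convergence gives, for each stopping time $\zeta\le T$,
$$e^\varphi(x)=Pe^\varphi(x,\varphi(x)),\qquad\lim_n\mathsf E^\varphi_x[s^\varphi(X_{\zeta\vee n})]=\mathsf E^\varphi_x[e^\varphi(X_\zeta)].\tag{6}$$

Call $x$ *active* if $e^\varphi(x)>0$ for some $\varphi$. Ancestors of an active state $y$ are active. Indeed, $e^\varphi(y)$ depends only on the actions at the descendants of $y$, so we may redirect $\varphi$ towards $y$ and use (6). Call $S$ *self-sustaining* if it is nonempty and all its states are active.

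**Lemma 1.** *If there is a persistent submodel, then there is a self-sustaining set.*

*Proof.* Let $B$ be persistent, and let $S$ be the set of ancestors of states in $N=N_B$. By persistence, every $\psi\in\Phi$ admissible in $B$ lingers from every state of $N$.

Let $r_n(x)$ be the supremum of $\mathsf E^\psi_x[(T-n)^+]$ over these $\psi$, and let $h=\lim_nr_n$. Then $N=\{h>0\}$. Since $r_{n+1}(x)=\max_{a\in B(x)}Pr_n(x,a)$, we have $h(x)=\max_{a\in B(x)}Ph(x,a)$. Let $\varphi(x)$ attain this maximum, so that $\mathsf E^\varphi_x[h(X_n)]=h(x)$ for all $n$.

Fix $y\in N$ and an admissible $\psi$. Let $\zeta$ be the exit time from $N$. Let $\kappa$ be the minimum of $\zeta$ and the first time at which $\psi$ and $\varphi$ prescribe different actions. We have
$$(T-n)^+=(\kappa-n)^++\big(T-\kappa-(n-\kappa)^+\big)^+.$$
Under $\psi$, the conditional expectation of the last term at time $\kappa$ is at most $u^\varphi(X_\kappa)$ if $\kappa<\zeta$, and at most $r_{(n-\zeta)^+}(X_\zeta)$ if $\kappa=\zeta$. The two strategies agree before $\kappa$, so
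$$r_n(y)\le\mathsf E^\varphi_y[(T-n)^+]+s^\varphi(y)+\mathsf E^\varphi_y[r_{(n-\zeta)^+}(X_\zeta)].$$
As $h(X_\zeta)=0$, letting $n\to\infty$ gives $h\le s^\varphi$. Therefore $e^\varphi\ge h$. All states of $N$, and hence all states of $S$, are active. $\Box$

**Lemma 2.** *Let $x$ be active. There are $\varphi_x\in\Phi$, $\delta_x>0$, pairwise disjoint finite antichains $Y_1(x),Y_2(x),\dots$ of states reachable from $x$ under $\varphi_x$, and weights $Q(y)>0$ on $Y(x)=\bigcup_jY_j(x)$, with the following properties.*

*(a) Each $y\in Y_j(x)$ is at least $j-1$ steps from $x$ and has a descendant in $Y_{j+1}(x)$.*

*(b) The total weight of each $Y_j(x)$ is $1$, and that of any antichain in $Y(x)$ is at most $1$.*

*(c) $\rho(y)u^{\varphi_x}(y)>\delta_xQ(y)$ for all $y\in Y(x)$.*

*Proof.* Take $\varphi=\varphi_x$ with $e^\varphi(x)>0$, and omit the superscript $\varphi$. By (6), the numbers $p(z|y,\varphi(y))e(z)/e(y)$ are the transition probabilities of a Markov chain on $\{e>0\}$, the Doob transform.

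Let $G=\{y:u(y)>e(y)/2>0\}$, and let $\zeta$ be the hitting time of $G\cup\{e=0\}$. For any stopping time $\kappa\ge n$, splitting according to whether $\kappa<\zeta$ gives
$$\mathsf E_y[u(X_\kappa)]\le e(y)/2+\mathsf E_y[s(X_{\zeta\vee n})].$$
By (5) and (6), $\mathsf E_y[e(X_\zeta)]\ge e(y)/2$. Thus the transformed chain hits $G$ with probability at least $1/2$ from every state. By Lévy's zero-one law, it visits $G$ infinitely often almost surely.

Start the transformed chain at $x$, and let $Z_j$ be the $j$th state of $G$ that it visits. For each $j$, choose a finite set containing $Z_j$ with probability at least $1-2^{-j-1}$. Condition on the event that every $Z_j$ lies in its chosen set. This event has probability at least $1/2$. Under the conditional law, let $Y_j(x)$ be the support of $Z_j$, and let $Q(y)$ be the probability of visiting $y$.

A state determines the path leading to it, and hence its index $j$. This gives the disjointness, (a) and (b). Finally,
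$$Q(y)\le\frac{2\rho(y)e(y)}{\rho(x)e(x)}<\frac{4\rho(y)u(y)}{\rho(x)e(x)},$$
so (c) holds with $\delta_x=\rho(x)e(x)/4$. $\Box$

Suppose now that $S$ is self-sustaining. We iterate Lemma 2 as follows. For $x\in S$ and $y\in Y(x)$, use (c) to choose a strategy $\psi_y$ lingering from $y$, with $\psi_y(y)\neq\varphi_x(y)$, and an integer $n_y\ge1$ such that
$$\ell_y:=\rho(y)\mathsf E^{\psi_y}_y[T\wedge n_y]\ge\delta_xQ(y).\tag{7}$$
Choose $y^+\in S$ with $\mathsf P^{\psi_y}_y(X_{n_y}=y^+)>0$.

The *excursion* $\Gamma_y$ is the set of pairs $(z,\psi_y(z))$, where $z\ne0$ is reachable from $y$ under $\psi_y$ in fewer than $n_y$ steps. Thus $\ell_y=\sum_{(z,a)\in\Gamma_y}\rho(z)$. The *trunk* of $x$ is the set of pairs $(z,\varphi_x(z))$, where $z\neq0$ is reachable from $x$ under $\varphi_x$.

Apply this construction first at $x_0\in S$, then at each $y^+$, and so on. We obtain finite sets of *roots*
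$$\mathcal R_\emptyset=\{x_0\},\qquad\mathcal R_{\sigma j}=\{y^+:y\in Y_j(x),\ x\in\mathcal R_\sigma\}.$$
Because the model is tree-like, the resulting trunks and excursions are pairwise disjoint. A state occurs in them with two different actions exactly when it belongs to $Y(x)$ for some root $x$.

**Lemma 3.** *If there is a self-sustaining set, then there is a persistent submodel.*

*Proof.* Let $B(z)$ consist of the actions with which $z$ occurs in these trunks and excursions. If there are none, let $B(z)$ be any singleton. Let $N$ be the set of states from which the submodel can reach $Y(x)$ for some root $x$. From a state outside $N$ no choice is ever met, so $N_B\subseteq N$.

Starting at a root $x$, follow $\varphi_x$ until $Y_j(x)$ and then perform the corresponding excursion. By Lemma 2(a,b) and (7), this gives $\mathsf E_x[(T-j+1)^+]\ge\delta_x/\rho(x)$ for every $j$. So all roots are in $N_B$. From every state in $N$ the submodel can reach a root, and hence $N_B=N$.

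At $y\in Y_j(x)$, one admissible action leads towards $Y_{j+1}(x)$ and the other towards $y^+$. At every other state of $N$, the only admissible action leads to $N$ with positive probability, by the definition of $N$. Thus $B$ is persistent. $\Box$

### 6.3 Proof of Theorem 2(b)

By Lemma 1, the preceding construction is available. Define weights of roots by $\mu(x_0)=1$ and $\mu(y^+)=\mu(x)Q(y)$ for $y\in Y(x)$. They sum to $1$ on each $\mathcal R_\sigma$.

*Step 1: coding of $D$.* Enumerate the nonempty finite binary words, without repetition, as $\omega_1,\omega_2,\dots$. For $\sigma=(j_1,\dots,j_k)$, let $\omega(\sigma)$ be the concatenation $\omega_{j_1}\cdots\omega_{j_k}$. For each $n$, only finitely many $\sigma$ have $\omega(\sigma)$ of length $n$. So we can choose positive numbers $b_n$ with $b_0\le1/2$, $b_{n+1}\le b_n/4$, and
$$b_n\le\delta_x\quad\text{whenever }x\in\mathcal R_\sigma\text{ and }\omega(\sigma)\text{ has length }n.\tag{8}$$
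For $\gamma=(\gamma_0,\gamma_1,\dots)$, put $\xi(\gamma)=\sum_n\gamma_nb_n$. This is a continuous injection of $\{0,1\}^\infty$ into $[0,1]$. We use the same formula for finite words.

Let $D$ be the projection of a closed set $F\subseteq\{0,1\}^\infty\times\mathbb N^\infty$. Call $\sigma=(j_1,\dots,j_k)$ *good* if it is empty, or if some element of $F$ has first component beginning with $\omega(\sigma)$ and second component beginning with the lengths of $\omega_{j_1},\dots,\omega_{j_k}$. Prefixes of good sequences are good. Since $F$ is closed, $D$ consists exactly of the infinite concatenations $\omega(\beta)$ for which all prefixes of $\beta\in\mathbb N^\infty$ are good.

If $\sigma$ is good and $\omega(\sigma)$ has length $n$, put
$$a_\sigma=\xi(\omega(\sigma)),\qquad z_\sigma=(a_\sigma,\ a_\sigma^2+4b_n).$$
For any other $\sigma$, let $z_\sigma$ be the point attached to its longest good prefix. For $t\in[0,1]$, consider the affine function $J_t(z)=z^{(2)}-2tz^{(1)}+t^2$ on $\mathbb R^2$. For good $\sigma$,
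$$J_t(z_\sigma)=(t-a_\sigma)^2+4b_n>0.\tag{9}$$
If $\sigma j$ is also good, then $0\le a_{\sigma j}-a_\sigma\le4b_n/3$, while the term $4b_n$ decreases by an amount between $3b_n$ and $4b_n$. If $\sigma j$ is not good, then $z_{\sigma j}=z_\sigma$. Consequently, for all $\sigma$ and $j$,
$$J_t(z_{\sigma j})\le J_t(z_\sigma),\qquad|z_{\sigma j}-z_\sigma|\le8b_n,\tag{10}$$
where $n$ is the length of $\omega(\sigma)$.

*Step 2: the cost.* For $x\in\mathcal R_\sigma$ and $y\in Y_j(x)$, put
$$c=\mu(y^+)(z_{\sigma j}-z_\sigma)/\ell_y\quad\text{on }\Gamma_y,$$
and put $c=0$ elsewhere. By (7), (8) and (10), $|c|\le8$. Now add $z_\emptyset$ to $c(x_0,\cdot)$, so that $|c|\le10$.

Given $\beta=(\beta_1,\beta_2,\dots)$, consider the following strategy. From each root $x\in\mathcal R_{\beta|k}$, it follows $\varphi_x$ until $Y_{\beta_{k+1}}(x)$ and then performs the excursion. Its performance is $\lim_kz_{\beta|k}$. Hence $(t,t^2)\in\mathcal V(c)$ for all $t\in\xi(D)$.

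*Step 3: no other point of the parabola is attained.* Let $\varphi\in\Phi$. Say that $\varphi$ *enters* $y\in Y(x)$ if $y$ is reachable from $x_0$ under $\varphi$ and $\varphi(y)=\psi_y(y)$. The expected time spent in $\Gamma_y$ is at most $\ell_y$, and it is zero unless $y$ is entered. By the first inequality in (10),
$$J_t(v^\varphi(x_0))\ge J_t(z_\emptyset)+\sum_{y\text{ entered}}\mu(y^+)\big(J_t(z_{\sigma j})-J_t(z_\sigma)\big),\tag{11}$$
where $\sigma j$ is determined by $y^+\in\mathcal R_{\sigma j}$.

The entered states in each $Y(x)$ form an antichain. By Lemma 2(b), we can therefore define a random walk on the roots, started at $x_0$. From $x$, it moves to $y^+$ with probability $Q(y)$ for each entered $y\in Y(x)$, and otherwise it stops. For an entered $y$, it visits $y^+$ with probability $\mu(y^+)$. By monotone convergence, the right-hand side of (11) is the expected final, or limiting, value of $J_t(z_\sigma)$ along the walk.

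This value is nonnegative by (9). If it is zero, then $J_t(z_{\beta|k})\to0$ for some $\beta$. By (9), all prefixes of this $\beta$ are good, and $t=\xi(\omega(\beta))\in\xi(D)$. In view of Proposition 1 and Step 2,
$$J_t\ge0\text{ on }\mathcal V(c),\quad\text{and }J_t\text{ has a zero in }\mathcal V(c)\text{ if and only if }t\in\xi(D).\tag{12}$$
Since $J_t(t,t^2)=0$, the first assertion follows.

*Step 4: completeness.* Let $D_0\subseteq\{0,1\}^\infty$ be analytic, and put $\iota(\gamma)=(\gamma_0,1,\gamma_1,1,\dots)$. Apply the construction to the union $D$ of $\iota(D_0)$ and the set of eventually zero sequences. This $D$ is dense, so Step 2 and (12) give $\inf_{\mathcal V(c)}J_t=0$ for every $t$ in the range of $\xi$. By (12), the scalar cost
$$c_\gamma=\big(c^{(2)}-2\xi(\iota(\gamma))c^{(1)}\big)/30\in\mathcal C$$
belongs to $\mathcal C_{\rm opt}$ exactly when $\gamma\in D_0$. The map $\gamma\mapsto c_\gamma$ is continuous.

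It remains to see that $\mathcal C_{\rm opt}$ is analytic. The optimal value is a Borel function of the cost in every tree-like absorbing model, by formula (17) below with $\theta=\theta_0$. Hence the pairs $(c,\varphi)$ with $\varphi$ optimal for $c$ form a Borel set. By Proposition 1, its projection is $\mathcal C_{\rm opt}$. $\Box$

### 6.4 Proof of Theorem 2(a)

We shall pass repeatedly from a performance set to one of its faces, as in the dimensionality reduction of [5]. Without uniform absorption, a face is not described by restrictions on actions alone. A condition at infinity is also needed, as in the optimality conditions of Dubins and Savage [2].

A *constraint* is a pair $\theta=(U,\lambda)$, where $U(x)\subseteq\mathbf A$ may be empty, $\lambda(0)=0$, and for $x\ne0$,
$$1\le\lambda(x)\le w(x),\qquad\lambda(x)\le1+P\lambda(x,a)\quad\text{for all }a\in U(x).$$
The constraints form a Borel subset $\Theta$ of a countable product space.

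Call $\varphi\in\Phi$ *feasible at $x$* if, when started from $x$, it uses only actions from $U$ before time $T$, and $\mathsf E^\varphi_x[\lambda(X_n)]\to0$. Let $\Phi_\theta(x)$ be the set of such strategies, and let
$$M_\theta(x)=\inf\{m^\varphi(x):\varphi\in\Phi_\theta(x)\}.$$
Let $\theta_0$ be the constraint with $U\equiv\mathbf A$ and $\lambda=1$ off $0$. For it, every $\varphi\in\Phi$ is feasible.

We need two simple properties.

*Restriction.* A strategy feasible at $x$ is feasible at every state that it can reach from $x$. Also, $\lambda(x)\le\mathsf E^\varphi_x[T\wedge n+\lambda(X_n)]$ for a feasible $\varphi$, so $\lambda\le M_\theta$.

*Pasting.* Let $\tau\le T$ be a stopping time. Suppose that $\psi$, started from $x$, uses actions from $U$ before $\tau$, and that $\mathsf E^\psi_x[\lambda(X_n);\tau>n]\to0$. Then following $\psi$ until $\tau$, and a strategy feasible at $X_\tau$ afterwards, is feasible at $x$. Indeed, $\mathsf E_x[\lambda(X_n);\tau\le n]\to0$ by conditioning at $\tau$ and dominated convergence, with bound $w(X_\tau)$.

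In particular,
$$M_\theta(x)=1+\min_{a\in U(x)}PM_\theta(x,a),\qquad x\ne0.\tag{13}$$

The next lemma is the main step.

**Lemma 4.** *If there is no self-sustaining set, then $\theta\mapsto M_\theta(x)$ is Borel for every $x$.*

*Proof.* Suppose not, and let $S$ be the set of ancestors of the states at which this function is not Borel. By (13), each state of $S$ has an immediate successor in $S$. So from each state of $S$ some strategy lingers.

We show that $\theta\mapsto M_\theta(x)$ is Borel whenever $x\in S$ is not active. It will follow that the states where it is not Borel are active. Then $S$ is self-sustaining, a contradiction. We omit the subscript $\theta$.

*Step 1: a Borel lower bound for $M$.* A *plan* at $y$ is a pair $(\psi,\nu)$, where $\nu$ is a bounded stopping time not exceeding the exit time from $S$, and $\psi\in\Phi$ uses actions from $U$ before $\nu$. Attach to it the numbers
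$$C=\mathsf E^\psi_y[\nu]+\mathsf E^\psi_y[M(X_\nu);X_\nu\notin S],\qquad\Lambda=\mathsf E^\psi_y[\lambda(X_\nu);X_\nu\in S].$$
For $L\ge1$, let $q_L(y)$ be the infimum of $C+L\Lambda$ over all plans at $y$. Then $q_L=M$ off $S$. Backward induction gives
$$q_L(y)=\min\Big\{L\lambda(y),\ 1+\min_{a\in U(y)}Pq_L(y,a)\Big\},\qquad y\in S.\tag{14}$$
More precisely, $q_L$ is the decreasing limit of the iterates of (14), started from $L\lambda$ on $S$ and held equal to $M$ off $S$. Since $M$ is Borel in $\theta$ off $S$, each $q_L(y)$ is Borel in $\theta$.

We have $\lambda\le q_L$, because $\lambda(y)\le\mathsf E^\psi_y[\nu+\lambda(X_\nu)]$ and $\lambda\le M$. We also have $q_L\le M$. To see this, stop a feasible strategy at the minimum of $n$ and the exit time from $S$, and let $n\to\infty$.

Let $q$ be the increasing limit of $q_L$ as $L\to\infty$. It is Borel in $\theta$, and $\lambda\le q\le M$. Since $\lambda\ge1$ on $S$, monotone convergence in (14) gives
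$$q(y)=1+\min_{a\in U(y)}Pq(y,a),\qquad y\in S.\tag{15}$$
It now suffices to prove that $M(x)\le q(x)$ for every $\theta$, if $x\in S$ is not active.

*Step 2: an estimate where $q$ and $M$ differ.* Fix $\theta$ and $\varepsilon>0$. Let
$$I=\{y:M(y)\le(1+\varepsilon)q(y)\},$$
and let $\tau\le T$ be the hitting time of $I$. Every $y\notin I$ lies in $S$ and has $q(y)<\infty$. Choose $\varphi\in\Phi$ attaining the minimum in (15) at all such $y$. We claim that
$$q(y)\le m^\varphi(y)+\mathsf E^\varphi_y[w(X_\tau)]+s^\varphi(y),\qquad y\notin I.\tag{16}$$

For each $L\ge2$, take a plan $(\psi,\nu)$ at $y$ with $C+L\Lambda\le q_L(y)+1/L$. Since $q_{L/2}(y)\le C+L\Lambda/2$,
$$L\Lambda/2\le q_L(y)-q_{L/2}(y)+1/L\to0.$$
Therefore $C\to q(y)$ as $L\to\infty$.

Let $\kappa$ be the minimum of $\nu$, $\tau$ and the first time at which $\psi$ and $\varphi$ prescribe different actions. Up to $\kappa$, the process has the same law under both strategies. For each possible value $z$ of $X_\kappa$, the remainder of the plan is a plan at $z$, with finite numbers $C_z$ and $\Lambda_z$. We have
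$$C=\mathsf E^\varphi_y[\kappa+C_{X_\kappa}],\qquad\Lambda=\mathsf E^\varphi_y[\Lambda_{X_\kappa}].$$
There are four cases for $z$.

1. If $z\in I$, then $\kappa=\tau$. Moreover, $C_z\le w(z)$ by (1), because $M\le w$ wherever $M$ is finite.
2. If $z\notin I$ and $\nu=\kappa$, then $C_z=0$.
3. If $z\notin I$, $\nu>\kappa$ and $\Lambda_z>0$, then $\psi(z)\neq\varphi(z)$. Continue the plan by a lingering strategy when it ends in $S$, and by a feasible strategy when it ends outside $S$. The resulting strategy lingers from $z$, and its expected lifetime is at least $C_z$. Hence $C_z\le u^\varphi(z)$.
4. If $z\notin I$, $\nu>\kappa$ and $\Lambda_z=0$, then the plan ends outside $S$ almost surely. By pasting, $C_z\ge M(z)>(1+\varepsilon)q_L(z)$.

Let $C^*$ be the contribution of case 4 to $\mathsf E^\varphi_y[C_{X_\kappa}]$. In every case $q_L(z)\le C_z+L\Lambda_z$. Using (14), and the stronger inequality available in case 4, we get
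$$q_L(y)\le\mathsf E^\varphi_y[\kappa+q_L(X_\kappa)]\le C+L\Lambda-\frac{\varepsilon}{1+\varepsilon}C^*.$$
Thus $C^*\le(1+\varepsilon)/(\varepsilon L)$. Adding up the four cases gives
$$C\le m^\varphi(y)+\mathsf E^\varphi_y[w(X_\tau)]+s^\varphi(y)+\frac{1+\varepsilon}{\varepsilon L}.$$
Letting $L\to\infty$ proves (16).

*Step 3: conclusion.* Let $x\in S$ be inactive. If $x\in I$, then $M(x)\le(1+\varepsilon)q(x)$ by definition. If $x\notin I$, then $\lambda\le q$ and (16) give
$$\mathsf E^\varphi_x[\lambda(X_n);\tau>n]\le\mathsf E^\varphi_x[(T-n)^+]+\mathsf E^\varphi_x[w(X_\tau);\tau>n]+\mathsf E^\varphi_x[s^\varphi(X_n)].$$
The right-hand side tends to $e^\varphi(x)=0$. By (15) and Fatou's lemma, $\mathsf E^\varphi_x[\tau+q(X_\tau)]\le q(x)<\infty$. We may therefore paste nearly minimizing feasible strategies at $\tau$, and obtain
$$M(x)\le\mathsf E^\varphi_x[\tau+M(X_\tau)]\le(1+\varepsilon)q(x).$$
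Since $\varepsilon$ was arbitrary, $M(x)=q(x)$. $\Box$

Now let $c\in\mathcal C$ and $\theta\in\Theta$. Put $V(x)=V_{\theta,c}(x)=\inf\{v^\varphi(x):\varphi\in\Phi_\theta(x)\}$. Define $V_0=M_\theta$, $V_n(0)=0$, and
$$V_{n+1}(x)=\min_{a\in U(x)}\{c(x,a)+PV_n(x,a)\},\qquad x\ne0.$$
All these functions are at least $-w$. Since $v^\varphi\le m^\varphi$, pasting at time $n\wedge T$ shows that $V\le V_n$. On the other hand, a feasible $\varphi$ gives $V_n(x)\le v^\varphi(x)+2\mathsf E^\varphi_x[(T-n)^+]$. So, in every tree-like absorbing model,
$$V_{\theta,c}=\lim_nV_n.\tag{17}$$

**Lemma 5.** *Suppose that there is no self-sustaining set. Then $V_{\theta,c}(x)$ is Borel in $(\theta,c)$. Moreover, there is a Borel map $(\theta,c)\mapsto\theta[c]\in\Theta$ such that $\Phi_{\theta[c]}(x_0)$ is the set of minimizers of $v^\varphi(x_0)$ over $\Phi_\theta(x_0)$.*

*Proof.* The first assertion follows from Lemma 4 and (17). Define $\theta[c]=(U',\lambda')$ by
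$$U'(x)=\{a\in U(x):V(x)=c(x,a)+PV(x,a)<\infty\},$$
with $\lambda'=\max\{\lambda,|V|\}$ where $V$ is finite, and $\lambda'=\lambda$ elsewhere. This pair depends on $(\theta,c)$ in a Borel way. It is a constraint, because $|V|\le w$ where $V$ is finite, and $|V(x)|\le1+P|V|(x,a)$ for $a\in U'(x)$.

If $\varphi\in\Phi_{\theta[c]}(x_0)$, then $\varphi\in\Phi_\theta(x_0)$, and
$$V(x_0)=\mathsf E^\varphi_{x_0}\Big[\sum_{i<n}c(X_i,A_{i+1})+V(X_n)\Big]\to v^\varphi(x_0).$$
So $\varphi$ is a minimizer.

Conversely, a minimizer $\varphi$ satisfies $v^\varphi(y)=V(y)$ at every state $y$ that it can reach, since otherwise pasting at $y$ would improve it. Hence it uses actions from $U'$, and $|V|\le m^\varphi$ at these states. It follows that
$$\mathsf E^\varphi_{x_0}[\lambda'(X_n)]\le\mathsf E^\varphi_{x_0}[\lambda(X_n)]+\mathsf E^\varphi_{x_0}[(T-n)^+]\to0.\qquad\Box$$

*Proof of Theorem 2(a).* By Lemma 3, there is no self-sustaining set. By Proposition 1 and Lemmas 4 and 5, the set
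$$\mathcal C_{\rm opt}=\{c\in\mathcal C:M_{\theta_0[c]}(x_0)<\infty\}$$
is Borel.

Next fix an $\mathbb R^d$-valued cost $c$. After scaling, we may assume that $|c|\le1$. Let $K_\theta$ be the convex hull of $\{v^\varphi(x_0):\varphi\in\Phi_\theta(x_0)\}$, so that $K_{\theta_0}=\mathcal V(c)$. For a unit vector $\alpha$, put
$$H_\theta(\alpha)=\inf_{z\in K_\theta}\alpha\cdot z=V_{\theta,\alpha\cdot c}(x_0).$$
This function is Borel in $(\theta,\alpha)$, and it is continuous in $\alpha$ when $K_\theta\neq\emptyset$. By Lemma 5,
$$K_{\theta[\alpha\cdot c]}=\{z\in K_\theta:\alpha\cdot z=H_\theta(\alpha)\}.\tag{18}$$

The set
$$W=\{(\theta,z,\alpha):M_\theta(x_0)<\infty,\ \alpha\cdot z\le H_\theta(\alpha),\ \alpha\cdot z<-H_\theta(-\alpha)\}$$
is Borel. Its section over any $(\theta,z)$ is the intersection of a closed and an open subset of the sphere, and so is $\sigma$-compact. By the Arsenin–Kunugui theorem, its projection $W^*$ to $\Theta\times\mathbb R^d$ is Borel and carries a Borel selector $\alpha(\theta,z)$. By (2), the Borel set
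$$Z=\{(\theta,z):M_\theta(x_0)<\infty\}\setminus W^*$$
consists exactly of the pairs for which $z$ is in the relative interior of $K_\theta$.

Define a Borel map $\Psi$ on $\Theta\times\mathbb R^d$ by $\Psi(\theta,z)=(\theta[\alpha(\theta,z)\cdot c],z)$ on $W^*$, and as the identity elsewhere. By (18), the statement $z\in K_\theta$ holds after applying $\Psi$ if and only if it held before. If it holds and $(\theta,z)\in W^*$, then $\Psi$ strictly lowers the dimension of $K_\theta$, because the selected linear functional is not constant on $K_\theta$. This can happen at most $d$ times. Hence
$$\mathcal V(c)=\{z:\Psi^d(\theta_0,z)\in Z\},$$
which is a Borel set. $\Box$

### 6.5 Proofs of Corollary 1 and Proposition 3

*Proof of Corollary 1.* By Proposition 2, (a) implies (b). In turn, (b) implies (c), and it implies (d) because then $\mathcal C_{\rm opt}=\mathcal C$.

Suppose that (a) fails. Since $x_0$ is reachable from every nonzero state, uniform absorption fails for every nonzero state. In particular, the sets $B(x)=\{a:p(0|x,a)<1\}$, $x\neq0$, are nonempty. An action outside $B(x)$ ends the process at once, so replacing it by an action in $B(x)$ cannot decrease $T$. Hence $N_B=\mathbf X\setminus\{0\}$, and $B$ induces a persistent submodel of the history model. By Theorem 2(b), both (c) and (d) fail. $\Box$

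*Proof of Proposition 3.* A *$(k,C)$-realization* of $D$ is a tree-like two-action model without persistent submodels, together with a cost $c$, such that

- $|c|\le1$ and $w(x_0)\le Ck$;
- $\mathcal V(c)/k$ lies in the closed unit disc and meets the circle exactly in $D$.

Let $\mathcal B$ be the class of sets $D$ that, for each $C>4$, have a $(k,C)$-realization for all sufficiently large integers $k$. It suffices to show that $\mathcal B$ contains the closed arcs and is closed under countable intersections and unions.

For a closed arc, let the nonzero states be the words in $\mathtt1,\mathtt2$. Kill the process with probability $1/2$ after each block of $2k$ steps. The law of $T$ does not depend on the strategy, so there is no persistent submodel, and $w(x_0)=4k$. Let the first action of block $n\ge0$ select one half of the current arc, with midpoint $z_n$, and put $z_{-1}=0$. Charge $2^{n-1}(z_n-z_{n-1})$ at each step of block $n$. This cost has norm at most $1$, and the performance is $k\lim_nz_n$. So $\mathcal V(c)/k$ is the convex hull of the arc.

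Now let $D_1,D_2,\ldots\in\mathcal B$ and $4<C'<C$. Given $k$, take disjoint $(k_j,C')$-realizations of the sets $D_j$ with $k_j\ge2^jk$. In the two constructions below, the new states are costless and all unspecified probability goes to $0$. We write $k_jz_j$ for the performance of a deterministic stationary strategy in the $j$th realization.

For the intersection, add a new initial state. At this state, action $\mathtt1$ leads to the initial state of the $j$th realization with probability $2^{-j}k/k_j$. The performances of strategies in $\Phi$ are $0$ and the vectors $k\sum_j2^{-j}z_j$. By strict convexity of the disc, $\mathcal V(c)/k$ meets the circle in $\bigcap_jD_j$.

For the union, add states $o_1,o_2,\dots$, and start at $o_1$. At $o_j$, action $\mathtt2$ leads to $o_{j+1}$ with probability $1/2$. Action $\mathtt1$ leads to the initial state of the $j$th realization with probability $2^{j-1}k/k_j$. The performances of strategies in $\Phi$ are $0$ and the vectors $kz_j$. So $\mathcal V(c)/k$ meets the circle in $\bigcup_jD_j$.

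In both constructions, $w(x_0)\le2+C'k\le Ck$ for large $k$. Suppose that $B$ is a persistent submodel. If $N_B$ met one of the realizations, then $B$ would restrict to a persistent submodel of it. So $N_B$ consists of new states, and persistence excludes action $\mathtt1$ on $N_B$. As in Example 2, no choice then remains from any state of $N_B$, a contradiction. $\Box$

## 7 Conclusion

For absorbing MDPs with countably many states and finitely many actions, boundedness, convexity and analyticity are the only general properties of performance sets. A single two-action model realizes all nonempty sets with these properties. When costs may depend on the history, the existence of a persistent submodel separates the models with non-Borel performance sets from the others. The same condition decides whether solvability is a Borel property of the cost.

If the model is not tree-like and costs depend only on the current state and action, then Theorem 2(a), applied to the history model, still gives a sufficient condition for all performance sets to be Borel. We do not know a necessary and sufficient condition in that setting.
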